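# Sharp Spectral Thresholds for Logit Oscillations

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang (2026) proved that an affine logit system has a unique, globally attracting fixed point when its gain $L=\beta\|\Pi W\Pi\|_{\mathcal T\to\mathcal T}$ is below $2$, and that uniqueness can fail above $2$. We determine how far the convergence statement extends. For one population with any number of actions, every trajectory of continuous-time logit adjustment converges when $L\le3$, and the constant $3$ is optimal. More generally, for every $d\ge1$, the exact threshold for an attracting torus with $d$ independent frequencies is
$$L=d+2 .$$
The threshold for chaos is not an integer: it lies strictly between $3$ and $4$. With enough populations, all these thresholds fall to $2$. The main step is a construction of attracting quasi-periodic tori of codimension one for quadratic vector fields whose nonlinearity is arbitrarily close to that of softmax.

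## 1 Introduction

### 1.1 Logit adjustment after uniqueness is lost

A population that keeps moving toward its softmax response follows
$$\dot x=F(x)-x,\qquad F(x)=\sigma\bigl(\beta(Wx+b)\bigr),\qquad x\in\Delta. \tag{1}$$
This equation is a standard model of noisy learning in games and of mean-field relaxation. Wang [1] measures its feedback by the gain $L=\beta\|\Pi W\Pi\|_2$, where $\Pi$ projects onto zero-sum vectors. For $L<2$ the response is a contraction. For $L>2$ a two-action system can have three fixed points.

That example is one-dimensional, so all its trajectories still converge. It does not show how much feedback is needed to keep a population from settling.

### 1.2 From one threshold to three questions

**Question 1: Convergence.** What is the largest gain that forces every trajectory to converge, whatever the number of actions?

**Question 2: Oscillation.** How much gain does sustained motion with $d$ independent frequencies require?

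**Question 3: Chaos.** Does chaos become possible as soon as oscillation does?

### 1.3 The gap left by standard examples

The familiar logit cycles come from rock–paper–scissors [5]. With win payoff $\delta>0$ and loss payoff $-\varepsilon<-\delta$, the Hopf bifurcation occurs at gain
$$\frac{6\sqrt{\varepsilon^2+\varepsilon\delta+\delta^2}}{\varepsilon-\delta}>6.$$
The usual way to obtain $d$ frequencies is to let $d$ pairs of eigenvalues cross the imaginary axis together. By Lemma 1 below, this needs gain at least $2d+1$. Both constructions leave a wide interval above $2$ undecided.

### 1.4 Our answer: one unit of gain per frequency

The constant $2$ comes from the largest eigenvalue of the softmax covariance. Its $k$ largest eigenvalues sum to at most $k/(k+1)$, so $k$-dimensional volumes shrink when $L<k+1$. Classical theorems then exclude invariant $d$-tori below gain $d+2$.

Our main result is that this bound is attained for every $d$. The construction adds each new frequency using only one new dimension.

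### 1.5 Contributions and organization

**Constant-three convergence.** The guarantee that every trajectory of (1) converges extends from $L<2$ to $L\le3$, and no further.

**Exact thresholds for all frequencies.** Attractors with $d$ frequencies exist at gains arbitrarily close to $d+2$, and not at or below it.

**A separate threshold for chaos.** Chaos is impossible on a dimension-free interval above $3$, but occurs with four actions at a gain below $4$.

**Product-simplex extension.** For $m$ populations we locate the $d$-frequency threshold to within less than one, and exactly when $m$ divides or exceeds $d+1$.

Section 2 fixes notation, Section 3 states the theorems, Section 4 explains the constructions, and Section 5 discusses earlier work. The proofs are in the appendices.

## 2 Settings

### 2.1 Logit systems and their gain

We use the model of [1]. The state space $\mathcal X$ is a product of $m$ simplices. Its tangent space is $\mathcal T$, with orthogonal projection $\Pi$. The response is
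$$F(x)=\sigma\bigl(B_\beta(Wx+b)\bigr),$$
where $\sigma$ acts blockwise and $B_\beta$ multiplies each block by its inverse temperature. Put
$$A=B_\beta\Pi W\Pi|_{\mathcal T},\qquad L=\|A\|_2 .$$
The equation $\dot x=F(x)-x$ defines a flow $\phi_t$ on the affine hull of $\mathcal X$, and $\mathcal X$ is forward invariant. Its Jacobian on $\mathcal T$ is $\Sigma(F(x))A-I$, where $\Sigma(p)$ has diagonal blocks $\operatorname{Diag}(p^a)-p^a(p^a)^\top$.

### 2.2 Long-run behavior

A set $K$ is *invariant* if $\phi_t(K)=K$ for all $t$. A compact invariant set is *attracting* if it attracts one of its neighborhoods uniformly.

A *$d$-frequency attractor* is an attracting $C^1$-embedded $d$-torus on which the flow is conjugate to $\dot\varphi=\omega$, with $\omega_1,\dots,\omega_d$ rationally independent. For $d=1$ this is an attracting periodic orbit.

A system is *chaotic* if it has positive topological entropy on a compact invariant set.

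### 2.3 The softmax eigenvalue lemma

**Lemma 1.** Let $p$ be a probability vector, padded with zeros if necessary, and let $k\ge1$. Let $\bar p$ be uniform on its $k+1$ largest coordinates. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\operatorname{Diag}(p)-pp^\top$ satisfy
$$\lambda_1+\dots+\lambda_k\le\frac{k}{k+1}-\|p-\bar p\|_2^2 .$$

## 3 Main results

### 3.1 Convergence: the constant is three

**Theorem 2.** If a one-population system has $L\le3$, every trajectory converges to a fixed point. For every $L_0>3$, some one-population system with $L<L_0$ has an attracting periodic orbit.

For $2<L\le3$, the limit may depend on the initial state, but it always exists.

### 3.2 Quasi-periodic motion: the constant is $d+2$

**Theorem 3.** Let $d\ge1$.

1. If a one-population system has $L\le d+2$, none of its invariant sets is homeomorphic to a closed $d$-manifold.
2. For every $L_0>d+2$, some one-population system with $(d+2)^2+1$ actions and $L<L_0$ has a $d$-frequency attractor.

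Thus, for $L_0>2$, the largest number of frequencies available at gain at most $L_0$ is exactly $\lceil L_0\rceil-3$.

### 3.3 Chaos: a constant between three and four

**Theorem 4.** Let $L_{\rm ch}$ be the infimum of the gains of chaotic one-population systems, over all numbers of actions. Then
$$3<L_{\rm ch}<4 .$$
Four actions suffice for the upper bound.

### 3.4 Product-simplex systems: the return to two

**Theorem 5.** Let $L_{m,d}$ be the infimum of the gains of $m$-population systems with a $d$-frequency attractor. Then
$$\max\Bigl\{2,\;1+\frac{d+1}{m}\Bigr\}\le L_{m,d}\le1+\Bigl\lceil\frac{d+1}{m}\Bigr\rceil .$$
For every $m\ge3$, the infimum of the gains of chaotic $m$-population systems is $2$.

| Behavior | Before: threshold from [1] | After |
|---|---|---|
| Non-convergence, one population | at least $2$ | exactly $3$ |
| $d$ frequencies, one population | at least $2$ | exactly $d+2$ |
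| Chaos, one population | at least $2$ | strictly between $3$ and $4$ |
| $d$ frequencies, $m\ge d+1$ | at least $2$ | exactly $2$ |
| Chaos, $m\ge3$ | at least $2$ | exactly $2$ |

## 4 Why the constant is $d+2$: technical overview

At the uniform distribution on $n$ actions, the interaction $W=nI$ with $\beta=1$ cancels the damping in all $n-1$ tangent directions. Magnifying a neighborhood of this state gives the fields
$$\dot y=c+My+Q^0(y),\qquad Q^0(y)=\tfrac12\Pi(y^2),$$
where the square is taken coordinatewise. Any $c$ and $M$ can be obtained at an arbitrarily small extra cost in gain. Rarely chosen actions also allow small changes of $Q^0$. It therefore suffices to find an attracting $d$-torus for such a field on $\mathbb R^{d+1}$.

A fast rotation of two coordinates $(\xi,\eta)$ supplies one angle and leaves the slow amplitude $J=(\xi^2+\eta^2)/2$. We couple it weakly to a third coordinate $z$, so that on average
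$$\dot J=\mu Jz,\qquad \dot z=\text{constant}-\mu J.$$
The pair $(J,z)$ is again an oscillator. Its amplitude can be coupled to a fourth coordinate, and so on.

Two obstacles remain. First, the fixed term $Q^0$ is much larger than the couplings we may add. We remove it by working in a Haar basis, where it averages to zero one stage at a time. Second, the last oscillator is conservative to first order. An explicit second-order calculation makes one of its orbits attracting. A single application of KAM theory then gives quasi-periodic motion.

For chaos we take $n=4$. Here a translation of $y$ can remove the symmetric part of any matrix $M$ with zero diagonal. A skew-symmetric perturbation raises the gain only to second order, whereas damping lowers it to first order. A horseshoe survives slight damping, so it exists below gain $4$.

## 5 Related work

### 5.1 Softmax sensitivity and logit dynamics

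The closest work is Wang [1], which supplies the model, the gain and the threshold $2$. Other convergence results use high noise or structure such as a potential or monotonicity [2, 3, 4]. Hommes and Ochea [5] find stable logit cycles, and their working paper reports a period-doubling route to chaos for a weighted variant. Kianercy and Galstyan [6] use volume contraction to exclude cycles in two-player, two-action Boltzmann learning. We know of no earlier determination of the thresholds in Theorems 2 and 3.

### 5.2 Volume contraction

The bound $k/(k+1)$ in Lemma 1, without its remainder, is a case of the variance form of Jung's theorem; see Lim and McCann [7]. The passage from volume contraction to dimension and convergence is due to Douady and Oesterlé [8] and Smith [9], and was extended by Li and Muldowney [10]. The quadratic-cone argument in Appendix D is also Smith's method [11].

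### 5.3 Tori and chaos near degenerate equilibria

Two-frequency motion near a fold–Hopf point is classical [12, 13], and Lemma 13 is a version of that analysis. Successive bifurcations of tori go back to the Landau–Hopf picture of turbulence; see [14]. Rotating a cycle to obtain a torus of a polynomial field appears in [15], and realization of prescribed jets within a restricted class of equations appears in [16]. The Michelson system is a known scaling limit of nilpotent equilibria [17].

What we add is an induction that reaches codimension one in every dimension while keeping the field quadratic and close to $Q^0$, together with the norm estimate that places chaos below $4$.

## 6 Conclusion

For one population, Wang's constant begins a sequence of exact thresholds: multiple equilibria become possible above $2$, cycles above $3$, and $d$ independent frequencies above $d+2$. When the number of populations is unrestricted, the constant $2$ cannot be increased even if one asks only for the absence of chaos.

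---

**Appendix roadmap.** Appendix A proves the volume obstructions. Appendix B realizes quadratic fields inside logit systems. Appendix C constructs the tori, and Appendix D treats chaos. Appendix E records the limits of the results.

## A Proofs of the volume obstructions

**Proof of Lemma 1.** Order $p$ decreasingly and put $s=\sum_{i\ge k+2}p_i$. The covariance is positive semidefinite, and rank-one interlacing gives $\lambda_i\ge p_{i+1}$. Hence $\sum_{i>k}\lambda_i\ge s$. Its trace is $1-\|p\|^2$, and
$$\|p-\bar p\|^2=\|p\|^2-\frac{1-2s}{k+1}.$$
Therefore
$$\sum_{i\le k}\lambda_i\le1-\|p\|^2-s=\frac{k}{k+1}-\frac{k-1}{k+1}s-\|p-\bar p\|^2.\qquad\square$$

For a vector field $X$, let $\tau_k(x)$ be the maximum of $\operatorname{tr}(P\,DX(x))$ over orthogonal projections $P$ of rank $k$. Equivalently, it is the sum of the $k$ largest eigenvalues of the symmetric part of $DX(x)$. We use two published results for smooth fields.

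* **Dimension bound [8, 9].** If $\tau_k<0$ on a compact invariant set, that set has Hausdorff dimension less than $k$.
* **Convergence theorem [9, 10].** Let $D$ be a bounded convex open set whose boundary is crossed strictly inward. If $\tau_2<0$ on $\overline D$, every trajectory in $D$ converges to an equilibrium.

For a logit system, the singular values of $\Sigma A$ are at most $L$ times those of $\Sigma$. Thus
$$\tau_k(x)\le L\sum_{i\le k}\lambda_i\bigl(\Sigma(F(x))\bigr)-k. \tag{2}$$

**Lemma 6.** Consider one population with $n\ge k+1$ actions and $L\le k+1$. Then $\tau_k<0$ everywhere, unless $n=k+1$ and $A=nI$.

*Proof.* If $\tau_k(x)\ge0$, then (2) and Lemma 1 force $p=F(x)$ to equal $\bar p$. Since $p$ has full support, $n=k+1$, and $\Sigma(p)=I/n$ on $\mathcal T$. Hence $\operatorname{tr}A\ge nk$. Together with $\|A\|\le n$, this gives $A=nI$. $\square$

**Proof of convergence in Theorem 2.** With at most two actions the flow is at most one-dimensional, so assume $n\ge3$.

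Suppose $\tau_2<0$ on $\Delta$. It is then negative on the closed $r$-neighborhood of $\Delta$ in its affine hull, for some $r>0$. If $x$ is on the boundary of this neighborhood and $x'$ is its nearest point in $\Delta$, then
$$\langle x-x',F(x)-x\rangle\le-r^2.$$
The convergence theorem applies.

By Lemma 6, the remaining case is $n=3$ and $F(x)=\sigma(3x+b')$. The field is then the gradient of the analytic function
$$\tfrac13\log\sum_i e^{3x_i+b_i'}-\tfrac12\|x\|^2.$$
Bounded trajectories of analytic gradient fields converge, by Łojasiewicz's theorem. $\square$

**Proof of Theorem 3(1) and the lower bound on $L_{m,d}$.** Put $k=d+1$. Every compact invariant subset of $\mathcal X$ lies in the compact invariant set
$$\mathcal A=\bigcap_{t\ge0}\phi_t(\mathcal X).$$
We first show that $\mathcal A$ has zero $k$-dimensional Hausdorff measure. This is immediate if $\dim\mathcal T<k$.

For one population with $L\le k+1$, it follows from Lemma 6 and the dimension bound, except when $n=k+1$ and $A=nI$. In that case the divergence is $-n\|F(x)-\mathbf 1/n\|^2$, which vanishes at only one point. Invariance makes its integral over $\mathcal A$ zero, so $\mathcal A$ again has measure zero.

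For $m$ populations, suppose block $a$ contributes $k_a$ of the $k$ largest covariance eigenvalues. By Lemma 1 and concavity, their sum is at most
$$\sum_a\frac{k_a}{k_a+1}\le\min\Bigl\{\frac k2,\frac{mk}{m+k}\Bigr\}.$$
So (2) and the dimension bound apply whenever $L<\max\{2,1+k/m\}$.

Zero $(d+1)$-dimensional measure implies covering dimension at most $d$ [18, Ch. VII]. Also, $\mathcal A$ is a decreasing intersection of contractible compact sets, so its Čech cohomology vanishes in positive degrees. For compact $K\subset\mathcal A$, both outer terms of the exact sequence
$$\check H^d(\mathcal A;\mathbb Z_2)\to\check H^d(K;\mathbb Z_2)\to\check H^{d+1}(\mathcal A,K;\mathbb Z_2)$$
are therefore zero. The middle term is nonzero for a closed $d$-manifold, so $K$ cannot be one. $\square$

## B Quadratic fields inside logit systems

### B.1 Reduced equations

Let $\mathcal V$ be a Euclidean space and let $N$ be the total number of actions. Choose linear maps $U:\mathcal V\to\mathbb R^N$ and $V:\mathbb R^N\to\mathcal V$, and vectors $b_0\in\mathbb R^N$ and $y_0\in\mathcal V$.

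The logit system with unit inverse temperatures, $W=UV$ and $b=Uy_0+b_0$ has gain at most $\|U\|\|V\|$. The variable $y=Vx+y_0$ obeys the *reduced equation*
$$\dot y=G(y)-y,\qquad G(y)=V\sigma(Uy+b_0)+y_0. \tag{3}$$

**Lemma 7 (Lifting).** Every compact invariant set $K$ of (3) lifts to an invariant subset of $\mathcal X$ with conjugate dynamics. If $K$ is attracting, so is its lift. If $K$ is a $C^1$ submanifold and $\|DG-I\|<1$ on $K$, the lift is $C^1$-embedded.

*Proof.* Let $\psi_t$ be the reduced flow. For $y\in K$, define
$$\iota(y)=\int_{-\infty}^0e^s\,\sigma(U\psi_s(y)+b_0)\,ds\in\mathcal X .$$
The curve $x(t)=\iota(\psi_t y)$ solves $\dot x=\sigma(U\psi_ty+b_0)-x$. Hence $Vx(t)+y_0-\psi_ty$ solves $\dot z=-z$. It is bounded on $\mathbb R$, so it vanishes. Thus $\iota$ is a continuous conjugacy with affine left inverse $x\mapsto Vx+y_0$.

Suppose $K$ attracts a neighborhood uniformly. The $\omega$-limit set of the preimage of that neighborhood in $\mathcal X$ consists of bounded complete orbits lying over $K$. Variation of constants puts each such orbit in $\iota(K)$. So $\iota(K)$ is attracting.

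Under the last hypothesis, $\|D\psi_s\|\le e^{\kappa|s|}$ on $K$ for some $\kappa<1$. We may therefore differentiate the integral along $K$. The left inverse makes $\iota$ an embedding. $\square$

**Lemma 8 (Magnification).** Suppose $G(y)=y+Q(y)+O(\|y\|^3)$, with $Q$ homogeneous quadratic. For any vector $c$ and linear map $M$, the field $c+My+Q(y)$ is the limit, as $\epsilon\downarrow0$, of rescaled reduced equations of systems with gain at most
$$\|U\|\,\|V\|\,\|I+\epsilon M\|.$$
The convergence holds in every $C^r$ norm on bounded sets.

*Proof.* Replace $V$ by $(I+\epsilon M)V$ and $y_0$ by $(I+\epsilon M)y_0+\epsilon^2c$. Equation (3) becomes
$$\dot y=(I+\epsilon M)G(y)+\epsilon^2c-y.$$
With $y=\epsilon z$ and time $\epsilon t$, this is $z'=c+Mz+Q(z)+O(\epsilon)$. $\square$

On bounded sets of $z$, the Jacobian in the original time is $O(\epsilon)$. The norm condition in Lemma 7 therefore holds for small $\epsilon$.

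### B.2 Rare actions

Take populations with $n_a\ge2$ *main* actions. Let $\mathcal V$ be the direct sum of their zero-sum spaces, with dimension $k=\sum_a(n_a-1)$. On $\mathcal V$, put
$$H(y)=\tfrac16\sum_{a,i}(y_i^a)^3,\qquad Q^0=\nabla H=\tfrac12\Pi(y^2).$$

**Lemma 9.** Let $L_0>\max_a n_a$, and add $k(k+1)+1$ actions to the first population. Every homogeneous quadratic field $Q$ sufficiently close to $Q^0$ then occurs in Lemma 8 with $\|U\|\|V\|<L_0$. The data depend continuously on $Q$.

*Proof.* Choose $r=k(k+1)/2$ linear forms $\ell_j$ whose squares are a basis of the quadratic forms on $\mathcal V$. Fix $\eta>0$ and vectors $w_j\in\mathcal V$ with $\|w_j\|\le\eta$. Put $y_0=0$, $z_1=n_1+(2r+1)\eta$, and $z_a=n_a$ for $a>1$. Define the actions as follows.

| Action | Entry of $Uy+b_0$ | Column of $V$ |
|---|---|---|
| Main action $(a,i)$ | $y_i^a$ | $z_a\Pi e_i^a$ |
| Two actions for each $j$ | $\log\eta\pm\eta\ell_j(y)$ | $w_j$ |
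| One further action | $\log\eta$ | $-2\sum_jw_j$ |

Then $\|U\|\le1+O(\eta)$ and $\|V\|\le\max_an_a+O(\eta)$. Fix $\eta$ so that the product is below $L_0$.

The softmax denominator of block $a$ is $Z_a=z_a+O(\|y\|^2)$. The main actions therefore contribute $y+Q^0(y)+O(\|y\|^3)$ to $G$. The added actions contribute
$$\frac{2\eta}{Z_1}\sum_j\bigl(\cosh(\eta\ell_j(y))-1\bigr)w_j=\frac{\eta^3}{z_1}\sum_j\ell_j(y)^2w_j+O(\|y\|^4).$$
Every sufficiently small quadratic field has this form, with $w_j$ depending linearly on it. $\square$

## C Construction of the tori

We show that, for $k\ge2$, fields $c+My+Q(y)$ with $Q$ arbitrarily close to $Q^0$ have $(k-1)$-frequency attractors, in a way that survives the approximation in Lemma 8.

### C.1 A model map and its persistence

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\mathcal N_d=\mathbb T^d\times[-1,1]$. Write $R_\theta$ for translation by $\theta$ on $\mathbb T^d$, and consider the model maps
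$$f_\theta^0(\varphi,\zeta)=(\varphi+\theta,\kappa\zeta),\qquad\theta\in[0,2\pi]^d.$$

A set $\mathcal F$ of smooth fields on $\mathbb R^{d+1}$ has *property $P_d$* if the following holds for some $\kappa\in(0,1)$. For every $r$ and every $\epsilon>0$, there are fields $X_\theta\in\mathcal F$, times $T_\theta>0$ and smooth embeddings $E_\theta:\mathcal N_d\to\mathbb R^{d+1}$ such that
$$f_\theta=E_\theta^{-1}\circ\phi^{X_\theta}_{T_\theta}\circ E_\theta$$
is defined on $\mathcal N_d$ and satisfies $\|f_\theta-f_\theta^0\|_{C^r}<\epsilon$ for all $\theta$. All data, with their spatial derivatives, must be continuous in $\theta$.

**Lemma 10.** If $\mathcal F$ has property $P_d$, there are a continuous family $X_\theta$ in $\mathcal F$, a ball and an integer $r$ with the following property. Every continuous family of smooth fields that is uniformly $C^r$-close enough to $X_\theta$ on the ball contains a field with a $d$-frequency attractor in the ball.

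*Proof.* Fix $\alpha\in(0,2\pi)^d$ such that $\alpha/2\pi$ is Diophantine. We use two published results.

* **Normal hyperbolicity [19, Theorem 4.1].** A map $C^r$-close to $f_\theta^0$ has an invariant $C^r$ graph over $\mathbb T^d$ that attracts $\mathcal N_d$ uniformly. The graph depends continuously on the map and is $C^r$-close to $\zeta=0$.
* **The Arnold–Moser–Herman normal form [20].** Every $g$ in a $C^\infty$ neighborhood of $R_\alpha$ can be written as $R_{\lambda(g)}\circ h_g\circ R_\alpha\circ h_g^{-1}$. The pair $(\lambda(g),h_g)$ is continuous in the $C^\infty$ topology and equals $(0,\mathrm{id})$ at $R_\alpha$.

Choose $r$ and a $C^r$ ball around $R_\alpha$ on whose smooth elements the normal form holds with $h_g$ close to the identity in $C^2$. Restrict $\theta$ to a small closed ball $|\theta-\alpha|\le\rho$. Apply property $P_d$ with a tolerance sufficiently small compared with $\rho$. Its strict inequality persists for nearby families of fields.

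For such a family, the invariant graphs carry maps $g_\theta$ of $\mathbb T^d$ with $\|g_\theta-R_\theta\|_{C^r}<\rho$.

Suppose first that $g_\theta$ is continuous in $\theta$ as a $C^\infty$ map. The map $R_{-\lambda(g_\theta)}\circ g_\theta$ has rotation vector $\alpha$, so
$$|\theta-\lambda(g_\theta)-\alpha|\le\|g_\theta-R_\theta\|_{C^0}<\rho.$$
Brouwer's theorem, applied to $\theta\mapsto\theta-\lambda(g_\theta)$, gives a parameter with $\lambda(g_\theta)=0$.

In general, apply this argument after mollifying $g_\theta-R_\theta$. The resulting conjugacies stay close to the identity in $C^2$. Passing to a subsequence gives a parameter $\theta$ and a $C^1$ conjugacy from $g_\theta$ to $R_\alpha$.

Let $K$ be the corresponding torus in $\mathbb R^{d+1}$. For small $|t|$, the set $\phi_t(K)$ lies in $E_\theta(\mathcal N_d)$ and is invariant under the time-$T_\theta$ map. It is therefore contained in $K$. Hence $K$ is invariant and attracting for the flow.

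In the conjugating coordinates, each $\phi_t|_K$ commutes with the minimal translation $R_\alpha$, so it is a translation. The flow on $K$ is thus linear and minimal, and its frequencies are rationally independent. $\square$

### C.2 A basis in which softmax averages out

Assume $k\ge3$ until Appendix C.5.

**Lemma 11.** There are orthonormal coordinates $y_1,\dots,y_k$ on $\mathcal V$ in which
$$H=\sum_{i\le j}\gamma_{ij}\,y_iy_j^2,$$
and $H$ vanishes on the plane of the last two coordinates.

*Proof.* Start with the partition of the main actions into populations. Repeatedly split one part in two until all parts are singletons. There are $k$ splits. Since $k\ge3$, we can arrange that the last two divide disjoint pairs.

To each split assign a unit zero-sum vector that is supported on the divided part and constant on each of its two pieces. Each of these vectors $h_1,\dots,h_k$ is constant on the support of every later one. They are therefore orthonormal, and the coordinatewise product $h_ih_jh_l$ has sum zero whenever $i\le j<l$. This gives the stated form of $H$.

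A combination of the last two vectors has entries $s,-s,t,-t$ and zeros. Their cubes sum to zero. $\square$

Let $H_j$ be $H$ with $y_1,\dots,y_{j-1}$ set to zero. Fix $\delta>0$ and define the following sets of fields.

* $\mathcal F_2$ consists of all fields $c+My+Q(y)$ on $\mathbb R^k$ such that every coefficient of $Q-Q^0$ has absolute value below $\delta$.
* For $3\le j\le k-1$, $\mathcal F_j$ consists of the fields
$$\dot u=\Omega z_1,\qquad\dot z=-\Omega u\,e_1+c+Mz+Q(z), \tag{4}$$
where $z=(y_j,\dots,y_k)$. Here $\Omega\ne0$, $c$ and $M$ are arbitrary, and every coefficient of $Q-\nabla H_j$ has absolute value below $\delta$.

In both cases $Q$ is homogeneous quadratic, and the phase space of $\mathcal F_j$ has dimension $k-j+2$.

### C.3 One more dimension gives one more frequency

**Lemma 12.** Let $2\le j\le k-2$. If $\mathcal F_{j+1}$ has property $P_{k-j}$, then $\mathcal F_j$ has property $P_{k-j+1}$.

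*Proof.* Write the variables of $\mathcal F_j$ as $(\xi,\eta,z)$, where $\eta=y_j$ and $z=(y_{j+1},\dots,y_k)$. Put $D=H-H_3$ if $j=2$, and $D=H_j-H_{j+1}$ otherwise. By Lemma 11, $D$ changes sign under $(\xi,\eta)\mapsto(-\xi,-\eta)$. Its average over rotations of this plane is zero, and so is the rotational average of the field $\nabla D$.

Given a field (4) in $\mathcal F_{j+1}$, a number $0<\mu<\delta$ and $\Lambda>0$, define
$$
\begin{aligned}
X={}&\Lambda(\eta\,\partial_\xi-\xi\,\partial_\eta)+\nabla D+\mu\eta z_1\,\partial_\eta\\
&+\Bigl[c+Mz+Q(z)+\Bigl(\frac{\Omega^2}{\mu}-\mu\eta^2\Bigr)e_1\Bigr]\cdot\partial_z .
\end{aligned}
$$
This field lies in $\mathcal F_j$. Indeed, its quadratic part differs from the reference one by $Q-\nabla H_{j+1}$ and by two further monomials with coefficients $\pm\mu$.

Average all terms except the first over rotations. The result has no angular component. With $J=(\xi^2+\eta^2)/2$, it reads
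$$\dot J=\mu Jz_1,\qquad\dot z=c+Mz+Q(z)+\Bigl(\frac{\Omega^2}{\mu}-\mu J\Bigr)e_1.$$
Substituting $J=\Omega^2/\mu^2+\Omega u/\mu$ gives
$$\dot u=(\Omega+\mu u)z_1,\qquad\dot z=-\Omega u\,e_1+c+Mz+Q(z). \tag{5}$$
As $\mu\to0$, this tends to (4) in every $C^r$ norm on bounded sets. On such a set, $J>0$ for small $\mu$.

Now fix $r$ and $\epsilon$. Take a family witnessing $P_{k-j}$ with error below $\epsilon/3$. By compactness of the parameter set, one sufficiently small $\mu$ makes the error for (5) less than $2\epsilon/3$. Extend each embedding $E_\theta$ by the clockwise polar angle of $(\xi,\eta)$.

For a new parameter $\theta_0\in[0,2\pi]$ and an integer $N$, set
$$\Lambda=\frac{2\pi N+\theta_0}{T_\theta}.$$
Apply first-order averaging [21] in the rotating frame, to the equation and to its variational equations. As $N\to\infty$, the time-$T_\theta$ map of $X$ converges in $C^r$ to the product of $R_{\theta_0}$ and the time-$T_\theta$ map of (5). The convergence is uniform in $(\theta_0,\theta)$. A large $N$ makes the total error less than $\epsilon$. $\square$

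### C.4 Two frequencies in three dimensions

Use coordinates $(u,v,w)$, and put
$$S=v\,\partial_u-u\,\partial_v,\qquad J=\tfrac12(u^2+v^2).$$
Write $X[f]$ for the derivative of a function $f$ along $X$. A bar denotes the mean over the circular orbits of $S$.

For a homogeneous quadratic field $Q$, define $a,g,q$ by
$$\overline{Q[J]}=aJw,\qquad\overline{Q[w]}=-gJ+qw^2.$$
Let $C_1,C_2$ be the mean-zero polynomials solving
$$S[C_1]=\overline{Q[J]}-Q[J],\qquad S[C_2]=\overline{Q[w]}-Q[w].$$
Define $\alpha_1,\dots,\alpha_4$ by
$$\overline{Q[C_1]}=\alpha_1J^2+\alpha_2Jw^2,\qquad\overline{Q[C_2]}=\alpha_3Jw+\alpha_4w^3.$$
The first expression has no $w^4$ term. Indeed, if $Q(0,0,1)=(q_1,q_2,q)$, the part of $C_1$ of degree at most one in $(u,v)$ is $w^2(q_1v-q_2u)$, so $Q[C_1]$ vanishes on the axis.

Finally, put
$$s=-\frac{2q}{a},\qquad\mathcal L(Q)=s\alpha_2+3\alpha_4+\frac qg\bigl((s+1)\alpha_1+\alpha_3\bigr).$$
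This is a rational function of the coefficients of $Q$.

**Lemma 13.** Suppose $a,g>0$ and $q\,\mathcal L(Q)\ne0$. For a suitable $\nu$, the set of fields
$$X_\epsilon=\epsilon^{-1}S+g\,\partial_w+Q+\epsilon\nu v\,\partial_v,\qquad\epsilon\ne0,$$
has property $P_2$.

*Proof.* **Step 1: averaging.** Work on a compact rotation-invariant region where $J>0$. Higher-order averaging [21] gives coordinates, smooth in $\epsilon$, in which
$$\dot\varphi_1=\epsilon^{-1}+\varpi(J,w,\epsilon)+O(\epsilon^4),\qquad(\dot J,\dot w)=Z(J,w,\epsilon)+O(\epsilon^4).$$
Only the remainders depend on $\varphi_1$, and their bounds hold in every $C^r$ norm.

To first order, the new slow coordinates are $J+\epsilon C_1$ and $w+\epsilon C_2$. Both $C_i$ and $\partial_wC_i$ have mean zero. It follows that $Z=Z_0+\epsilon Z_1+O(\epsilon^2)$, where
$$
\begin{aligned}
Z_0&=(aJw,\;g-gJ+qw^2),\\
Z_1&=(\nu J+\alpha_1J^2+\alpha_2Jw^2,\;\alpha_3Jw+\alpha_4w^3).
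\end{aligned}
$$

**Step 2: a planar limit cycle.** Put $\rho=J^{s-1}$. The field $\rho Z_0$ has zero divergence, and $\det DZ_0(1,0)=ag>0$. Hence $(1,0)$ is a center. Let $D_h$ be the discs bounded by nearby periodic orbits, indexed by the Hamiltonian of $\rho Z_0$.

By the Poincaré–Pontryagin formula [12], the return map of $Z$ changes $h$ by $\pm\epsilon\mathcal M(h)+O(\epsilon^2)$, where
$$
\begin{aligned}
\mathcal M(h)&=\iint_{D_h}\operatorname{div}(\rho Z_1)\\
&=\iint_{D_h}\rho\Bigl[s\nu+\bigl((s+1)\alpha_1+\alpha_3\bigr)J+(s\alpha_2+3\alpha_4)w^2\Bigr].
\end{aligned}
$$
The divergence theorem for $w\rho Z_0$ gives $\iint_{D_h}\rho\,(g-gJ+qw^2)=0$. Therefore
$$\frac{\mathcal M(h)}{\iint_{D_h}\rho}=s\nu+(s+1)\alpha_1+\alpha_3+\mathcal L(Q)\,\frac{\iint_{D_h}\rho w^2}{\iint_{D_h}\rho}.$$
The last ratio is positive and tends to zero as $D_h$ shrinks. Its derivative is thus nonzero at some $h_0$. Since $s\ne0$, we can choose $\nu$ to make $h_0$ a simple zero of $\mathcal M$.

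The implicit function theorem gives a periodic orbit of $Z$ that is smooth in $\epsilon$, including at $\epsilon=0$. Its normal Floquet exponent is $\epsilon\chi+O(\epsilon^2)$, with $\chi\ne0$. From now on, take $\epsilon$ of the sign for which $\epsilon\chi<0$.

**Step 3: comparison with the model.** Near this orbit choose a phase $\varphi_2$ and a normal Floquet coordinate $\zeta'$, both smooth in $\epsilon$. Subtract a periodic function of $\varphi_2$ from $\varphi_1$ so that, without the remainder, $\varphi_1$ has constant speed over the orbit. Then
$$
\begin{aligned}
\dot\varphi_i&=\omega_i(\epsilon)+O(\zeta')+O(\epsilon^4),\\
\dot\zeta'&=(\epsilon\chi+O(\epsilon^2))\zeta'+O(\zeta'^2)+O(\epsilon^4).
\end{aligned}
$$
Orient the angles so that both frequencies are positive. Then $\omega_1-|\epsilon|^{-1}$ and $\omega_2$ are smooth up to $\epsilon=0$, and $\omega_2(0)>0$.

Put $\zeta'=\epsilon^2\zeta$. On $\mathcal N_2$, in every $C^r$ norm,
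$$\dot\varphi=\omega(\epsilon)+O(\epsilon^2),\qquad\dot\zeta=-|\epsilon\chi|\,\zeta+O(\epsilon^2).$$
For $T=O(1/|\epsilon|)$, Gronwall's inequality shows that the time-$T$ map is $O(\epsilon)$-close in $C^r$ to
$$(\varphi,\zeta)\mapsto(\varphi+T\omega,\;e^{-T|\epsilon\chi|}\zeta).$$

The ratio $\omega_2/\omega_1$ vanishes at $\epsilon=0$ and has positive derivative in $|\epsilon|$ there. For large integers $N$ we can therefore solve
$$T\omega_1=2\pi N^2+\theta_1,\qquad T\omega_2=2\pi N+\theta_2$$
for $(\epsilon,T)$, continuously in $\theta$. As $N\to\infty$, we have $\epsilon\to0$ and $T|\epsilon|\to2\pi/\omega_2(0)^2$, uniformly in $\theta$. This proves $P_2$ with $\kappa=\exp(-2\pi|\chi|/\omega_2(0)^2)$. $\square$

**An explicit field.** Take
$$Q^*=\bigl(0,\;v^2+uv+vw,\;-(u+w)^2\bigr).$$
Then $a=g=1$, $q=-1$ and $s=2$. Direct differentiation verifies that
$$C_1=-\tfrac12uvw+\tfrac13v^3-uv^2-\tfrac23u^3,\qquad C_2=-2vw-\tfrac12uv.$$
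Using $\overline{v^2}=J$, $\overline{v^4}=\frac32J^2$ and $\overline{u^2v^2}=\frac12J^2$, we obtain
$$\overline{Q^*[C_1]}=\overline{v^4}-2\,\overline{u^2v^2}=\tfrac12J^2,\qquad\overline{Q^*[C_2]}=-2Jw.$$
Thus $\mathcal L(Q^*)=\frac12$, and Lemma 13 applies to $Q^*$.

### C.5 Completion of the construction

Fix $L_0>\max_an_a$, and choose $\delta$ so that Lemma 9 applies to all quadratic parts in $\mathcal F_2$.

**Case $k\ge4$.** By Lemma 11, $H_{k-1}=0$. Scaling all variables by a common factor makes any quadratic part small. Up to such a scaling, $\mathcal F_{k-1}$ therefore contains
$$\dot u=\frac v\epsilon,\qquad\dot v=-\frac u\epsilon+\epsilon\nu v+v^2+vz,\qquad\dot z=\frac v\epsilon+1-z^2 .$$
With $w=z-u$, this is the field of Lemma 13 for $Q^*$. Hence $\mathcal F_{k-1}$ has property $P_2$. Repeated use of Lemma 12 gives property $P_{k-1}$ for $\mathcal F_2$.

**Case $k=3$.** By Lemma 11, the rotational average of $Q^0$ is zero. Thus $Q^0+tQ^*$ has $a=g=t$, and the admissible quadratic parts with $a,g>0$ form a nonempty open set. The rational function $q\mathcal L$ is nonzero at $Q^*$, so it cannot vanish throughout this set. Lemma 13 gives property $P_2$ for $\mathcal F_2$.

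In both cases, take the family supplied by Lemma 10. Lemmas 8 and 9 approximate it, uniformly in $\theta$, by rescaled reduced equations of logit systems with gain below $L_0$. One of these has a $(k-1)$-frequency attractor, which lifts by Lemma 7.

**Case $k=2$.** Consider the planar fields $\mu y\pm Sy+Q(y)$. At $\mu=0$, the first Lyapunov coefficient is a positive multiple of $\pm\alpha_1(Q)$. This polynomial in $Q$ is nonzero at $(0,v^2+uv)$, and hence at some admissible $Q$. Choose the sign that makes the Hopf bifurcation supercritical [12]. For small $\mu>0$ there is a hyperbolic attracting cycle. It persists under Lemma 8 and lifts by Lemma 7.

We have obtained a $(k-1)$-frequency attractor with gain below any $L_0>\max_an_a$.

One population with $n_1=d+2$ gives Theorem 3(2). The number of actions is
$$(d+2)+(d+1)(d+2)+1=(d+2)^2+1.$$
The case $d=1$ completes Theorem 2.

For the upper bound on $L_{m,d}$, divide $k=d+1$ as evenly as possible among $\min\{m,k\}$ populations, and leave any others uncoupled. Then $\max_an_a=1+\lceil k/m\rceil$. $\square$

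## D Proofs for the chaos thresholds

### D.1 No chaos immediately above three

Consider one population with $L\le3+\epsilon$, where $\epsilon\le1$ will be a small absolute constant. All implicit constants below are independent of $n$, $W$ and $b$. We may assume $n\ge3$.

We show that every recurrent point is fixed or periodic. Poincaré recurrence and the variational principle then give zero entropy.

If $\tau_2<0$ on $\Delta$, every trajectory converges, as in Appendix A. Otherwise there are $x\in\Delta$ and orthonormal $v_1,v_2\in\mathcal T$ such that, with $p=F(x)$,
$$\sum_{i=1}^2\langle v_i,\Sigma(p)Av_i\rangle\ge2. \tag{6}$$

**Step 1: three actions dominate.** Lemma 1 and (2) give
$$\|p-\bar p\|^2\le\frac23-\frac{2}{3+\epsilon}\le\epsilon,$$
where $\bar p$ is uniform on three actions. Let $P$ project onto the zero-sum vectors supported on those actions. Then $\Sigma(p)=P/3+O(\epsilon^{1/2})$ in operator norm.

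Each number $\langle Pv_i,Av_i\rangle$ is at most $3+\epsilon$. By (6), each is at least $3-O(\epsilon^{1/2})$. It follows that
$$\|Pv_i-v_i\|=O(\epsilon^{1/4}),\qquad\|A^\top Pv_i-3v_i\|=O(\epsilon^{1/4}).$$
The vectors $Pv_i$ form a nearly orthonormal basis of the range of $P$. Hence
$$\|PA-3P\|=O(\epsilon^{1/4}).$$

**Step 2: they dominate at every state.** For $x'\in\Delta$, any two entries of $A(x'-x)$ differ by at most $2L\le8$. Thus $e^{-8}\le F_i(x')/p_i\le e^8$ for every $i$. Under $F(x')$, each of the three actions has probability at least $c_0=e^{-8}/4$, and the others have total probability $O(\epsilon^{1/2})$.

Let $\widetilde\Sigma$ be the covariance of $F(x')$ conditioned on the three actions. Then $\widetilde\Sigma=P\widetilde\Sigma P\succeq c_0P$, and the Jacobian at $x'$ is
$$\mathcal J=3\widetilde\Sigma-I+O(\epsilon^{1/4}).$$

**Step 3: the long-run dynamics are planar.** Put $\mathcal C(h)=\|Ph\|^2-\|h-Ph\|^2$. For sufficiently small $\epsilon$ and all $h\in\mathcal T$,
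$$
\begin{aligned}
\langle(2P-I)h,\mathcal Jh\rangle+(1-c_0)\mathcal C(h)
&\ge3c_0\|Ph\|^2-c_0\mathcal C(h)-O(\epsilon^{1/4})\|h\|^2\\
&\ge\bigl(c_0-O(\epsilon^{1/4})\bigr)\|h\|^2\ge0.
\end{aligned}
$$
Let $h(t)$ be the difference of two orbits in $\mathcal A$. Integrating the Jacobian over the segment between them shows that $e^{2(1-c_0)t}\mathcal C(h(t))$ is nondecreasing. It tends to zero as $t\to-\infty$, so $\mathcal C(h(t))\ge0$.

Thus $P$ is bi-Lipschitz on $\mathcal A$. The projected vector field is Lipschitz and extends to a Lipschitz field on the plane. By Poincaré–Bendixson theory, its recurrent points are fixed or periodic. This proves $L_{\rm ch}>3$. $\square$

### D.2 A horseshoe with zero diagonal

We use the following computer-assisted theorem of Wilczak [22]. For some $\gamma>0$, the Michelson system
$$X_1'=X_2,\qquad X_2'=X_3,\qquad X_3'=\gamma^2-X_2-\tfrac12X_1^2 \tag{7}$$
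has an orbit homoclinic to a saddle-focus.

Since (7) has zero divergence, the eigenvalues there are $\lambda$ and $-\lambda/2\pm i\omega$. Shilnikov's theorem [12, §6.5], applied after reversing time if necessary, gives a suspended hyperbolic horseshoe. Such a set has positive entropy and persists under $C^1$-small perturbations.

**Lemma 14.** Let $Q(y)$ be $(y_2y_3,y_1y_3,y_1y_2)$ or a nonzero multiple of $(y_1^2,y_2^2,y_3^2)$. There are a vector $c$ and a matrix $M$ with zero diagonal such that $c+My+Q(y)$ has a suspended horseshoe.

*Proof.* For small $\tau>0$, put $r=2-\tau^2/2$ and
$$M=\begin{pmatrix}0&-2&1\\2&0&-1\\r&-r&0\end{pmatrix}.$$
Its characteristic polynomial is $\lambda^3+\tau^2\lambda$. Use the coordinates
$$\xi_1=y_1,\qquad\xi_2=-2y_2+y_3,\qquad\xi_3=(r-4)y_1-ry_2+2y_3.$$
Their determinant $r-4$ stays away from zero. The linear field becomes $(\xi_2,\xi_3,-\tau^2\xi_2)$.

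The point $\xi=(1,0,0)$ is $y=(1,1,2)$. So the coefficient $\alpha$ of $\xi_1^2$ in $\dot\xi_3$ is $-6$ for the first choice of $Q$, and a nonzero multiple of $4$ for the second.

Choose $c$ to have $\xi$-coordinates $(0,0,-\tau^6\gamma^2/(2\alpha))$. Substitute $\xi_j=-\tau^{j+2}X_j/(2\alpha)$ and use time $\tau t$. The result is (7) with an error $O(\tau)$ in $C^1$ on bounded sets. $\square$

### D.3 Chaos below four

Let $U$ have rows $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$. Take $V=U^\top$, $b_0=0$ and $y_0=0$. Then $\|U\|\|V\|=4$ and
$$G(y)=y+Q(y)+O(\|y\|^3),\qquad Q(y)=(y_2y_3,y_1y_3,y_1y_2).$$

Take the field from Lemma 14. Translating the origin to $y^*$ replaces its linear part by $M+DQ(y^*)$. As $y^*$ varies, $DQ(y^*)$ runs through all symmetric matrices with zero diagonal. We can therefore make the new linear part a skew-symmetric matrix $K$.

For small $\nu>0$, the horseshoe persists when $K$ is replaced by $K-\nu I$. By Lemmas 7 and 8, for all small $\epsilon>0$ there is a chaotic four-action system with
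$$L\le4\|I+\epsilon(K-\nu I)\|=4\sqrt{(1-\epsilon\nu)^2+\epsilon^2\|K\|^2}<4.$$
This completes Theorem 4. $\square$

### D.4 Chaos just above two for three populations

Take three binary populations and a small $s>0$. Choose $U$ and $b_0$ so that population $a$ has payoffs $\pm(y_a+s)$. Put $V=\cosh^2(s)\,U^\top$, and choose $y_0$ so that $G(0)=0$. Then
$$G_a(y)=\cosh^2(s)\bigl(\tanh(y_a+s)-\tanh s\bigr)=y_a-\tanh(s)\,y_a^2+O(y_a^3).$$
Lemmas 7, 8 and 14 give chaotic systems with gain at most $2\cosh^2(s)\,\|I+\epsilon M\|$. Choosing first $s$ and then $\epsilon$ small brings this arbitrarily close to $2$. Further populations can be left uncoupled.

Below gain $2$, all trajectories converge by [1]. This completes Theorem 5. $\square$

## E Sharpness and scope

**What is sharp.** The thresholds are worst-case statements in terms of $L$ alone. Particular systems, such as those with a potential, can converge at much larger gains. The constructed tori are small and have widely separated frequencies. They persist under small perturbations, but quasi-periodicity is asserted only at the selected parameters. The product examples use interactions within populations, as the model of [1] permits.

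**Discrete time.** The extension from $2$ to $3$ does not hold for Picard iteration. With $W=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $b=0$, the difference $z=x_1-x_2$ follows $z\mapsto-\tanh(\beta z/2)$. This map has a two-cycle for every $L=\beta>2$.

**What remains open.** We do not determine the value of $L_{\rm ch}$, or of $L_{m,d}$ when $m<d+1$ does not divide $d+1$. The chaotic examples rely on the computer-assisted theorem in [22]. The convergence and frequency thresholds do not.
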